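# A posterior variance criterion for the Bernstein–von Mises property at prior-typical parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independent and identically distributed observations are considered, with a parameter of arbitrary dimension drawn from the prior. Let $v_n>0$ be the posterior variance of a square integrable real functional. The functional has the Bernstein–von Mises property if the error of its Bayes estimator, divided by $\sqrt{v_n}$, is asymptotically standard normal both given the data and given the parameter, and if $v_n$ is asymptotically a function of the parameter. For exponential families with a prior that is log-concave in the natural parameter, and for their infinite-dimensional limits, this property is proved to hold if and only if $E|2v_{2n}/v_n-1|\to0$. No smoothness of the functional and no rate of convergence are assumed. For arbitrary models and priors, the property is shown to force $n^{1-\varepsilon}v_n\to0$ in probability for every $\varepsilon>0$, and to follow from two conditions on first and second moments. It is also shown that a Hilbert valued Bayes estimator has the same asymptotic integrated risk as a mean-square asymptotically linear classical estimator exactly when a Bernstein–von Mises theorem centred at the latter holds in mean-square Wasserstein distance.

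**AMS 2020 subject classifications:** Primary 62G20, 62F15; secondary 62C10, 60F05.

**Keywords and phrases:** Asymptotic equivalence, Bayesian estimation, Bernstein–von Mises theorem, exponential family, log-concave prior.

## 1. Introduction

In regular parametric models, the Bernstein–von Mises theorem shows that Bayesian and classical inference agree in large samples (see [22], Chapter 10). In infinite dimensions they may or may not agree. Cox [10] and Freedman [16] found Gaussian models in which agreement fails even when the parameter is drawn from the prior. Positive results are known for the Dirichlet process [21], and for functionals estimable at rate $\sqrt n$, under conditions on the likelihood, the posterior contraction and the behaviour of the prior under shifts (see [2, 8, 9], among others). Parametric models with log-concave posteriors are treated in [7]. Martingale limit theorems give posterior normality from conditions on the increments of the posterior mean [1, 15].

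The boundary between agreement and disagreement is known mainly through explicit computation. The work closest to ours is [19], on linear functionals under Gaussian priors, where the boundary appears at rates within a slowly varying factor of $\sqrt n$. Bosq and Ruiz-Medina [5] study an apparently weaker form of agreement. They call two estimators asymptotically equivalent when their mean-square errors, multiplied by $n$, have the same finite limit. They verify this for conjugate priors on the intensity of an $l^2$ valued Poisson process, and on the mean and covariance eigenvalues of a Hilbert valued Gaussian variable.

This paper shows that moment information of this kind decides the Bernstein–von Mises question. The observations are conditionally i.i.d., and limits are taken in probability with the parameter drawn from the prior. Prior-typical parameters are also the subject of [10, 13, 16]. Unlike [2, 8, 9], we make no claim about a prescribed parameter value.

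The main result is Theorem 4. Consider an exponential family with a prior that is log-concave in the natural parameter, or a limit of such models as in Proposition 2. Take any square integrable real functional with positive posterior variances $v_n$. Then the Bernstein–von Mises property of Definition 1 holds if and only if
$$E\left|\frac{2v_{2n}}{v_n}-1\right|\longrightarrow0. \tag{1}$$
In words, doubling the sample must halve the posterior variance. The theorem covers the three models of [5], white noise with any log-concave prior, density estimation with any log-concave prior on a continuous log-density, and the Dirichlet process. It includes nonlinear functionals with infinite information bound.

Three further results hold for every model and every prior, and use no likelihood.

- Equivalence in the sense of [5] with a mean-square asymptotically linear estimator implies a Bernstein–von Mises theorem in Hilbert space (Theorem 1).
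- The Bernstein–von Mises property forces $n^{1-\varepsilon}v_n\to0$ for every $\varepsilon>0$ (Theorem 2). Thus, for real functionals, a failure of Cox–Freedman type occurs at every polynomial rate slower than $\sqrt n$.
- If $nv_n$ varies slowly in mean, then the property is equivalent to asymptotic unbiasedness of the standardized Bayes estimator (Theorem 3). Asymptotic linearity and the Lindeberg condition are derived in the proof.

Section 2 gives the definitions and a characterization of the normal law. Section 3 treats asymptotic equivalence in Hilbert spaces. Section 4 contains the necessary and the sufficient conditions for arbitrary priors, and Section 5 proves criterion (1). Examples are worked out in Section 6.

## 2. Bayesian estimation and the Bernstein–von Mises property

The parameter and sample spaces are standard Borel. The parameter $\theta$ has law $\Pi$ and, given $\theta$, the variables $X_1,X_2,\dots$ are i.i.d. with law $P_\theta$. We write $P$, $E$ and $\|\cdot\|_2$ for the joint law, its expectation and its $L^2$ norm. Also, $E_\theta=E(\cdot\mid\theta)$, $\mathcal F_n=\sigma(X_1,\dots,X_n)$, and $o_2(1)$ is a term whose $L^2$ norm tends to zero. For random laws, $\mu_n\Rightarrow\mathcal N(0,1)$ means that the Kolmogorov distance tends to zero in probability. The quadratic Wasserstein distance is denoted by $W_2$. Convergence in $W_2$ is weak convergence together with convergence of second moments.

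For a real functional $\psi=\psi(\theta)\in L^2(\Pi)$, put
$$m_n=E(\psi\mid\mathcal F_n),\qquad v_n=\operatorname{Var}(\psi\mid\mathcal F_n).$$
Both are symmetric in $X_1,\dots,X_n$, and $E(v_N\mid\mathcal F_n)\le v_n$ for $N\ge n$.

**Assumption A0.** $\psi\in L^2(\Pi)$, and $v_n>0$ almost surely for all $n\ge1$.

Under A0, the standardized error $Y_n=(m_n-\psi)/\sqrt{v_n}$ satisfies $E(Y_n^2\mid\mathcal F_n)=1$.

**Definition 1.** The functional $\psi$ has the *Bernstein–von Mises (BvM) property* if

- (B1) $\mathcal L(Y_n\mid\mathcal F_n)\Rightarrow\mathcal N(0,1)$;
- (B2) $\mathcal L(Y_n\mid\theta)\Rightarrow\mathcal N(0,1)$;
- (B3) $v_n/s_n^2(\theta)\to1$ in probability, for some positive measurable functions $s_n$.

The posterior and sampling laws of $m_n-\psi$ are then both close to $\mathcal N(0,s_n^2(\theta))$. The intervals $m_n\pm z\sqrt{v_n}$ have, in the limit, both their nominal credibility and their nominal frequentist coverage.

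We recall the Hoeffding decomposition (see [17], and [22], Chapters 11–12). Let $T$ be a square integrable function of $\theta,X_1,\dots,X_k$, symmetric in the $X_i$. Then $T$ is an orthogonal sum $\sum_{A\subseteq\{1,\dots,k\}}T_A$. Here $T_A$ depends on $\theta$ and $(X_i)_{i\in A}$, is centred in each of these $X_i$, and has a norm depending only on $|A|$. Grouping the terms with $|A|=0$, $|A|=1$ and $|A|\ge2$ gives
$$T=E_\theta T+\bar f_k+R,\qquad \bar f_k=\frac1k\sum_{i=1}^kf_\theta(X_i),\qquad E_\theta f_\theta(X_1)=0 .$$
For $N\ge k$, let $U_N$ be the average of $T$ over all subsamples of size $k$ of $X_1,\dots,X_N$. Then
$$U_N=E_\theta T+\bar f_N+R_N,\qquad \|R_N\|_2\le\frac kN\|R\|_2, \tag{2}$$
with orthogonal terms. Moreover, for $j\le k$,
$$\|E(T\mid\theta,\mathcal F_j)\|_2^2\le\|E_\theta T\|_2^2+\frac jk\|T\|_2^2. \tag{3}$$

The next lemma is the source of posterior normality. It is an asymptotic form of the characterizations of the normal law by linear conditional expectations in [12, 18]. The model, the prior and $\psi$ may depend on $n$.

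**Lemma 1.** *Let $Y=m_n-\psi$, and let $\hat\tau\ge0$ be $\mathcal F_n$-measurable, with $EY^2$ and $E\hat\tau$ bounded. Suppose that*
$$2(m_{2n}-\psi)=Y+\sqrt{\hat\tau}\,G+o_2(1),$$
*where $G$ is standard normal and independent of $(\theta,\mathcal F_n)$. Then $\chi_n(t)=E(e^{itY}\mid\mathcal F_n)$ satisfies $\chi_n(t)-e^{-t^2\hat\tau/2}\to0$ in probability, uniformly for bounded $t$.*

**Proof.** Let $\zeta$ be the remainder, so that $2(m_n-m_{2n})=Y-\sqrt{\hat\tau}G-\zeta$. Since $E(m_{2n}-\psi\mid\mathcal F_{2n})=0$,
$$E\left[(Y+\sqrt{\hat\tau}G+\zeta)\,e^{it(Y-\sqrt{\hat\tau}G-\zeta)}\,\Big|\,\mathcal F_n\right]=0 .$$
Deleting $\zeta$ changes the left side by at most $(1+|t|)\delta_n$, where
$$\delta_n=E\big[|\zeta|(1+|Y+\sqrt{\hat\tau}G|)\mid\mathcal F_n\big],\qquad E\delta_n\to0 .$$
After this deletion, integration in $G$ gives $-ie^{-t^2\hat\tau/2}(\chi_n'(t)+t\hat\tau\chi_n(t))$. Hence the derivative of $e^{t^2\hat\tau/2}\chi_n(t)$ has modulus at most $(1+|t|)e^{t^2\hat\tau}\delta_n$. Since $\chi_n(0)=1$ and $\hat\tau$ is bounded in probability, the result follows. ∎

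**Remark 1.** Let $S'$ be conditionally independent of $\mathcal F_n$ given $\theta$, and let $\sigma(\theta)\ge0$. After adjoining an independent uniform variable, the conditional quantile transformation of $S'$ provides a standard normal $G$, independent of $(\theta,\mathcal F_n)$, with
$$\|S'-\sigma(\theta)G\|_2^2=E\,W_2^2\big(\mathcal L(S'\mid\theta),\mathcal N(0,\sigma^2(\theta))\big).$$

## 3. Asymptotic equivalence of Bayesian and classical estimators in a Hilbert space

Let $H$ be a real separable Hilbert space, let $g=g(\theta)\in H$ satisfy $E\|g\|_H^2<\infty$, and put $\tilde g_n=E(g\mid\mathcal F_n)$. Consider a classical estimator $T_n$ that is asymptotically linear in mean square:
$$nE\Big\|T_n-g-\frac1n\sum_{i=1}^nf_\theta(X_i)\Big\|_H^2\to0 . \tag{4}$$
Here, given $\theta$, $f_\theta(X_1)$ is centred with covariance operator $C_\theta$, and $E\operatorname{tr}C_\theta<\infty$. For a sample mean with expectation $g$, the left side of (4) is zero.

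**Theorem 1.** *For any model and any prior, under (4), the following are equivalent:*

*(i) $nE\|\tilde g_n-g\|_H^2\to E\operatorname{tr}C_\theta$.*

*(ii) The posterior law $\nu_n$ of $\sqrt n(g-T_n)$ satisfies $E\,W_2^2(\nu_n,\mathcal N(0,C_\theta))\to0$.*

*Both hold if $nE_\theta\|\tilde g_n-g\|_H^2\to\operatorname{tr}C_\theta$ for $\Pi$-almost every $\theta$.*

**Proof.** By orthogonality and (4),
$$nE\|\tilde g_n-g\|_H^2+nE\|\tilde g_n-T_n\|_H^2=nE\|T_n-g\|_H^2\to E\operatorname{tr}C_\theta. \tag{5}$$
Thus (i) is equivalent to $nE\|\tilde g_n-T_n\|_H^2\to0$. By (5) and Fatou's lemma, the pointwise condition implies (i). Since $\nu_n$ has mean $\sqrt n(\tilde g_n-T_n)$, (ii) also implies (i).

Assume (i), so that $\tilde g_n$ satisfies (4) too. Fix $h\in H$ and put $\sigma^2=\langle h,C_\theta h\rangle_H$. The variable $\operatorname{Var}_\theta\langle h,T_n\rangle_H$ is the almost sure limit of empirical variances over disjoint samples. By (4), $n$ times this variable tends to $\sigma^2$ in $L^1$. Hence $\sigma^2$ is almost surely a function of $(X_i)_{i\ge1}$, and $\hat\tau=E(\sigma^2\mid\mathcal F_n)\to\sigma^2$ in $L^1$.

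Take
$$\psi=\sqrt n\langle h,g\rangle_H,\qquad S'=n^{-1/2}\sum_{i=n+1}^{2n}\langle h,f_\theta(X_i)\rangle_H .$$
Then $2(m_{2n}-\psi)=(m_n-\psi)+S'+o_2(1)$. The central limit theorem, dominated convergence and Remark 1 give $S'=\sigma G+o_2(1)=\sqrt{\hat\tau}G+o_2(1)$. By Lemma 1, the projection of $\nu_n$ on $h$ converges weakly, in probability, to $\mathcal N(0,\sigma^2)$.

Let $(e_l)$ be an orthonormal basis of $H$, and put $a_{nl}=\int\langle x,e_l\rangle_H^2\,\nu_n(dx)$ and $c_l=\langle e_l,C_\theta e_l\rangle_H$. Any subsequence has a further subsequence along which, almost surely, the projections converge for all finite rational combinations $h$ of the $e_l$. Along it, $\liminf a_{nl}\ge c_l$, so $E\sum_l(c_l-a_{nl})_+\to0$. By (5), $E\sum_la_{nl}\to E\sum_lc_l$. Therefore $\sum_l|a_{nl}-c_l|\to0$ in $L^1$, and almost surely after another extraction.

It follows that, almost surely, $(\nu_n)$ is tight, its only limit point is $\mathcal N(0,C_\theta)$, and the second moments converge. Thus $W_2\to0$. Finally, $W_2^2\le2\sum_l(a_{nl}+c_l)$ is uniformly integrable along this subsequence, which proves (ii). ∎

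## 4. Arbitrary priors and arbitrary rates

For $1\le j\le N$, put $Q_{j,N}=Nv_N/(jv_j)$. The following moment conditions are considered.

**Assumption A1.** $\|E_\theta Y_n\|_2\to0$.

**Assumption A2.** $\max_{n\le N\le2n}E|Q_{n,N}-1|\to0$.

### 4.1. Necessary conditions

The next result compares the Bayes estimator with an average of two half-sample estimators. See [20] for related obstructions to unbiased estimation at slow rates.

**Theorem 2.** *For any model and any prior, under A0, conditions (B2) and (B3) imply A1 and*
$$E(Q_{n,2n}-1)_+\to0. \tag{6}$$
*Consequently, they imply $n^{1-\varepsilon}v_n\to0$ in probability for every $\varepsilon>0$.*

**Proof.** By (B2), $Y_n$ converges in law to $\mathcal N(0,1)$. Since $EY_n^2=1$, the sequence $(Y_n^2)$ is uniformly integrable. Truncation and (B2) then give A1, and also $E_\theta Y_n^2\to1$ in $L^1$.

Let $v_n'$ and $Y_n'$ be computed from $X_{n+1},\dots,X_{2n}$, and put $c=v_n^{-1/2}+v_n'^{-1/2}$. Then $Y_n+Y_n'=c(a-\psi)$ for an $\mathcal F_{2n}$-measurable $a$. Hence
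$$Z:=c^2v_{2n}\le E\big[(Y_n+Y_n')^2\mid\mathcal F_{2n}\big].$$
By conditional independence,
$$E_\theta(Y_n+Y_n')^2=2E_\theta Y_n^2+2(E_\theta Y_n)^2\to2\quad\text{in }L^1 .$$
Let $h(x)=\min((x-2)_+,1)$ and $z(\theta)=4s_{2n}^2(\theta)/s_n^2(\theta)$. By (B3), $Z/z(\theta)\to1$, and so $h(Z)-h(z(\theta))\to0$, in probability. Uniform integrability now gives
$$E[Zh(Z)]\le E[(Y_n+Y_n')^2h(z(\theta))]+o(1)=2Eh(Z)+o(1).$$
Thus $(Z-2)_+\to0$ in probability. Since $c^2v_n\to4$, also $(Q_{n,2n}-1)_+\to0$ in probability. The bound $Q_{n,2n}\le2E(Y_n^2\mid\mathcal F_{2n})$ gives uniform integrability, and (6) follows.

Finally,
$$\log\frac{2^lv_{2^l}}{v_1}\le\sum_{i=0}^{l-1}(Q_{2^i,2^{i+1}}-1)_+,$$
and the right side has mean $o(l)$. For $2^l\le n<2^{l+1}$ we have $E(v_n/v_{2^l})\le1$. Markov's inequality gives the last assertion. ∎

### 4.2. Sufficient conditions

We first treat a normalized situation.

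**Proposition 1.** *Consider a sequence of problems, in which the model, the prior and $\psi\in L^2(\Pi)$ may all vary, with sample sizes $n\to\infty$. Put $k=\lfloor n/2\rfloor$, and assume that*
$$Ev_k\to2,\qquad Ev_{2n}\to\tfrac12,\qquad E|v_n-1|\to0,\qquad\|E_\theta m_k-\psi\|_2\to0. \tag{7}$$
*Then $m_n-\psi=\bar f_n+o_2(1)$ for some centred functions $f_\theta$, and*
$$\mathcal L(m_n-\psi\mid\theta)\Rightarrow\mathcal N(0,1),\qquad\mathcal L(m_n-\psi\mid\mathcal F_n)\Rightarrow\mathcal N(0,1).$$

**Proof.** *Step 1: linearity.* Write $m_k=E_\theta m_k+\bar f_k+R$. By (7), $\|\bar f_k\|_2^2+\|R\|_2^2\to2$. The subsample averages $U_j$ of $m_k$ are $\mathcal F_j$-measurable. Hence (2) gives
$$Ev_{2n}\le\|U_{2n}-\psi\|_2^2\le\tfrac14\|\bar f_k\|_2^2+\tfrac1{16}\|R\|_2^2+o(1)=\tfrac12-\tfrac3{16}\|R\|_2^2+o(1).$$
Therefore $\|R\|_2\to0$, and $\|U_{2n}-m_{2n}\|_2^2=\|U_{2n}-\psi\|_2^2-Ev_{2n}\to0$. Uniformly in $k\le j\le2n$, we obtain
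$$U_j=\psi+\bar f_j+o_2(1),\qquad m_{2n}=\psi+\bar f_{2n}+o_2(1).$$
Condition the second relation on $\mathcal F_j$. The terms $f_\theta(X_i)$ with $i>j$ disappear, and $E(\bar f_j\mid\mathcal F_j)=o_2(1)$ follows. Conditioning the first relation on $\mathcal F_j$ then gives $U_j=m_j+o_2(1)$. Thus
$$\max_{k\le j\le2n}\|m_j-\psi-\bar f_j\|_2\to0. \tag{8}$$
Put $y_i=f_\theta(X_i)/n$ and $\tau=\tau(\theta)=nE_\theta y_1^2$. Then $E\tau=(k/n)\|\bar f_k\|_2^2\to1$.

*Step 2: the summands can be recovered from the data.* Let $I=\{k+1,\dots,n\}$ and $d_j=m_j-m_{j-1}$. We have
$$\sum_{j\in I}Ed_j^2=Ev_k-Ev_n\to1,\qquad\sum_{j\in I}\frac{Ef_\theta(X_j)^2}{j^2}=nE\tau\sum_{j\in I}\frac1{j^2}\to1 .$$
Since $f_\theta(X_j)$ is centred given $(\theta,\mathcal F_{j-1})$, the symmetry of $m_j$ and (8) give, uniformly in $j\in I$,
$$E[d_jf_\theta(X_j)]=E[(m_j-\psi)f_\theta(X_j)]=E[(m_j-\psi)\bar f_j]=\frac{nE\tau}{j}+o(1).$$
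As $\sum_{j\in I}1/j$ is bounded, expanding the squares yields $\sum_{j\in I}E(d_j-f_\theta(X_j)/j)^2\to0$. The $\mathcal F_n$-measurable variables $\hat y_j=jd_j/n$ therefore satisfy
$$\sum_{j\in I}E(\hat y_j-y_j)^2\to0. \tag{9}$$

*Step 3: the Lindeberg condition.* Fix $\varepsilon>0$ and an integer $q\ge8/\varepsilon^2$. For $x\in\mathbb R^I$, let $\Phi(x)$ be the sum of the $q$ largest coordinates. This function is $\sqrt q$-Lipschitz, and $\Phi(0)=0$. The Bayes error is orthogonal to all square integrable functions of the data, so $E[(m_n-\psi)\Phi(\hat y)]=0$. By (8) and (9), with $y=(y_j)_{j\in I}$,
$$\sum_{j\in I}E[y_j\Phi(y)]=E[\bar f_n\Phi(y)]\to0. \tag{10}$$

Let $M_j$ be the $q$th largest of the $y_i$, $i\in I\setminus\{j\}$. Then $\Phi(y)-(y_j-M_j)_+$ does not depend on $y_j$. Hence
$$E_\theta[y_j\Phi(y)]=E_\theta\,\gamma_\theta(M_j),\qquad\gamma_\theta(a)=E_\theta[y_1(y_1-a)_+].$$
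The function $\gamma_\theta$ is nonnegative and nonincreasing. Indeed, $\gamma_\theta(a)$, and $\gamma_\theta(a)-\gamma_\theta(a')$ for $a<a'$, are covariances of $y_1$ with nondecreasing functions of $y_1$.

Suppose that $\tau>0$, and put $a_0=\varepsilon\sqrt\tau/2$. Given $\theta$, the expected number of $y_i$ exceeding $a_0$ is at most $\tau/a_0^2=4/\varepsilon^2$. Thus $P(M_j\le a_0\mid\theta)\ge1/2$, and
$$E_\theta[y_j\Phi(y)]\ge\tfrac12\gamma_\theta(a_0)\ge\tfrac14E_\theta\big[y_1^2;\,y_1>\varepsilon\sqrt\tau\big].$$
The resulting bound is trivial when $\tau=0$. Combining it with (10), and repeating the argument for $-y$, we obtain
$$L_n(\varepsilon):=nE\big[y_1^2;\,|y_1|>\varepsilon\sqrt\tau\big]\to0. \tag{11}$$

*Step 4: the variance.* Split $y_j^2$ at the level $\varepsilon^2\tau$. Bounding the conditional variance of the lower parts, and the mean of the upper parts, gives
$$E\Big|\frac n{|I|}\sum_{j\in I}y_j^2-\tau\Big|\le\varepsilon\sqrt{n/|I|}\,E\tau+2L_n(\varepsilon).$$
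By (9) and (11), $\tau$ is therefore within $o(1)$ in $L^1$ of the statistic $(n/|I|)\sum_{j\in I}\hat y_j^2$. In particular, $E|\tau-E(\tau\mid\mathcal F_n)|\to0$.

Put $S=\sum_{i\le n}y_i$ and $S'=\sum_{n<i\le2n}y_i$. By (8),
$$2(m_{2n}-\psi)=S+S'+o_2(1),\qquad2(m_n-m_{2n})=S-S'+o_2(1).$$
The product of the left sides has conditional mean zero given $\mathcal F_n$. Hence $E(S^2-S'^2\mid\mathcal F_n)\to0$ in $L^1$. Now $E(S'^2\mid\mathcal F_n)=E(\tau\mid\mathcal F_n)$, while $E(S^2\mid\mathcal F_n)-v_n\to0$ in $L^1$. By (7), $E|\tau-1|\to0$.

*Step 5: normality.* By (11) and Step 4, the hypotheses of Lindeberg's theorem, conditionally on $\theta$, hold in probability. Thus $\mathcal L(S\mid\theta)\Rightarrow\mathcal N(0,1)$, and (8) gives the first limit. Since $\tau\to1$, the squared $W_2$ distance between these two laws tends to zero in probability. It is at most $\tau+1$, so it also tends to zero in mean. Remark 1 gives $S'=G+o_2(1)$, and Lemma 1 with $\hat\tau=1$ gives the second limit. ∎

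**Theorem 3.** *For any model and any prior, under A0 and A2, the BvM property holds if and only if A1 holds. In that case, the Bayes estimator is asymptotically linear:*
$$Y_n=\sum_{i=1}^n\big[E(Y_n\mid\theta,X_i)-E_\theta Y_n\big]+o_2(1). \tag{12}$$

**Proof.** Necessity is part of Theorem 2. For sufficiency, note that if $j\le N\le N'\le2N$, then
$$Q_{j,N'}-1=(Q_{j,N}-1)Q_{N,N'}+(Q_{N,N'}-1),\qquad E(Q_{N,N'}\mid\mathcal F_N)\le2 .$$
By induction, A2 gives $\max_{j\le N\le Mj}E|Q_{j,N}-1|\to0$ as $j\to\infty$, for every fixed $M$. A diagonal argument provides $j=j_n\to\infty$ such that
$$j/n\to0,\qquad\max_{j\le N\le2n}E|Q_{j,N}-1|\to0. \tag{13}$$
Uniformly over the same values of $N$,
$$\big\|Y_N\sqrt{Q_{j,N}}-Y_N\big\|_2^2=E\big(\sqrt{Q_{j,N}}-1\big)^2\le E|Q_{j,N}-1|\to0. \tag{14}$$

We use the first $j$ observations to normalize the problem. Define
$$\theta^*=(\theta,X_1,\dots,X_j),\qquad X_i^*=(X_1,\dots,X_j,X_{j+i}),\qquad\psi^*=\frac{\psi-m_j}{\sqrt{jv_j/n}} .$$
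The $X_i^*$ are i.i.d. given $\theta^*$, and $E\psi^{*2}=n/j<\infty$. For $i\ge1$ and $N=j+i$,
$$m_i^*-\psi^*=Y_N\sqrt{\frac nNQ_{j,N}},\qquad v_i^*=\frac nNQ_{j,N}.$$
Take the sample size $n^*=n-j$. The first three conditions in (7) follow from (13). For the fourth, let $N=j+\lfloor n^*/2\rfloor$. By (3) and A1,
$$\|E(Y_N\mid\theta,\mathcal F_j)\|_2^2\le\|E_\theta Y_N\|_2^2+j/N\to0,$$
and (14) completes the verification.

Proposition 1 and (14) now give (B1), and $\mathcal L(Y_n\mid\theta,\mathcal F_j)\Rightarrow\mathcal N(0,1)$. Averaging over $X_1,\dots,X_j$ gives (B2).

By A2 and symmetry, both $2v_{2n}/v_n$ and $2v_{2n}/v_n'$ tend to one in probability, where $v_n'$ is computed from $X_{n+1},\dots,X_{2n}$. Let $s_n^2(\theta)$ be a conditional median of $v_n$ given $\theta$. Since $v_n$ and $v_n'$ are conditionally i.i.d.,
$$P\big(|\log(v_n/s_n^2)|>\varepsilon\big)\le2P\big(|\log(v_n/v_n')|>\varepsilon\big)\to0,$$
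which is (B3).

It remains to prove (12). By Proposition 1, $Y_n$ is within $o_2(1)$ of a variable whose Hoeffding components are indexed by sets $A$ with exactly one element outside $\{1,\dots,j\}$. Among the sets of a given size $l\ge2$, the proportion with this property is at most $2j/n$. Indeed, if such a set is listed in random order, one of its first two elements is at most $j$. By the symmetry of $Y_n$, its components with $|A|\ne1$ have total squared norm at most $2j/n+o(1)$. ∎

## 5. Log-concave priors in exponential families

A random vector is called log-concave if its law has a log-concave density on the affine hull of its support. Linear maps preserve this property [4]. A random element of a separable Banach space, or of $\mathbb R^{\mathbb N}$, is log-concave if all its continuous finite-dimensional linear images are.

### 5.1. A variance inequality

Log-concavity is used only through the following inequality, which does not involve the dimension.

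**Assumption A3.** For all $n,k\ge1$ and every square integrable $\mathcal F_{n+k}$-measurable $T$, the variable $\varphi=E(T\mid\theta,\mathcal F_n)$ satisfies
$$\|\varphi-E(\varphi\mid\mathcal F_n)\|_2^2\le\frac kn\|T-\varphi\|_2^2. \tag{15}$$

**Proposition 2.** *A3 holds in each of the following cases.*

*(i) $P_\theta(dx)=\exp(\langle\eta,t(x)\rangle-\Lambda(\eta))\,\nu(dx)$, where $\eta=\eta(\theta)\in\mathbb R^d$ is log-concave under $\Pi$.*

*(ii) There are statistics $t_d$, whose $\sigma$-fields increase and generate that of the sample space, such that A3 holds for the observations $(t_d(X_i))_{i\ge1}$ for each $d$.*

*(iii) There are models $P_\theta^d$ satisfying A3 with the prior $\Pi$, such that $E\|P_\theta^d-P_\theta\|_{TV}\to0$.*

**Proof.** Both sides of (15) are continuous in $T\in L^2$, so a dense set of bounded $T$ suffices.

(i) Project out the directions $a$ for which $\langle a,t\rangle$ is $\nu$-almost everywhere constant, and restrict the family to the affine hull of the support of $\eta$. If this hull is a point, the left side of (15) vanishes. Otherwise, we may suppose that $\eta$ has density $e^{-V}$ on an open convex set $\Omega$, with $V$ convex. The convex set $\{\Lambda<\infty\}$ has full measure, so it contains $\Omega$. Thus $\Lambda$ is smooth on $\Omega$, with $\nabla^2\Lambda>0$. The posterior density is proportional to $e^{-W}$, where $W$ is $V+n\Lambda$ plus a linear function.

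The Brascamp–Lieb inequality ([6]; see also [3]) concerns a probability density proportional to $e^{-W}$ on an open convex set, with $W\in C^2$ and $\nabla^2W>0$. It states that
$$\operatorname{Var}u\le E\langle(\nabla^2W)^{-1}\nabla u,\nabla u\rangle$$
for smooth bounded $u$. Apply it on relatively compact open convex subsets of $\Omega$, with $V$ mollified, and use $\nabla^2W\ge n\nabla^2\Lambda$. Passing to the limit gives
$$\operatorname{Var}(u(\eta)\mid\mathcal F_n)\le\frac1nE\big[\langle(\nabla^2\Lambda)^{-1}\nabla u,\nabla u\rangle\mid\mathcal F_n\big].$$
For fixed $x_1,\dots,x_n$, take $u(\eta)=E_\eta T(x_1,\dots,x_n,X_{n+1},\dots,X_{n+k})$. The last $k$ observations have Fisher information $k\nabla^2\Lambda$. The Cramér–Rao inequality therefore gives
$$\langle(\nabla^2\Lambda)^{-1}\nabla u,\nabla u\rangle\le k\operatorname{Var}(T\mid\theta,\mathcal F_n).$$
Taking expectations yields (15).

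(ii) Let $T$ be a function of $t_d(X_1),\dots,t_d(X_{n+k})$. Then $\varphi$ is the same in the reduced and in the full model. Conditioning on the full data can only decrease the left side of (15). Such variables $T$, as $d$ varies, are dense.

(iii) Let $|T|\le1$, and mark the quantities of the $d$th model by $d$. Let $a^d=E^d(\varphi^d\mid\mathcal F_n)$, chosen with $|a^d|\le1$. The joint laws of $(\theta,X_1,\dots,X_{n+k})$ converge in total variation, and $|\varphi^d-\varphi|\le2k\|P_\theta^d-P_\theta\|_{TV}$. Hence, as $d\to\infty$,
$$\|\varphi-E(\varphi\mid\mathcal F_n)\|_2^2\le E(\varphi-a^d)^2=E^d(\varphi^d-a^d)^2+o(1)\le\frac knE^d(T-\varphi^d)^2+o(1).$$
The right side tends to $(k/n)\|T-\varphi\|_2^2$. ∎

**Corollary 1.** *A3 holds in the following models.*

*(a) Gaussian mean. $X$ has independent coordinates $\mathcal N(\theta_j,\lambda_j)$, with known $\lambda_j>0$, and $(\theta_j)$ is log-concave. This includes the Hilbert valued and the white noise models.*

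*(b) Poisson intensities. $X$ has independent Poisson coordinates with means $\lambda_j$, and $(\log\lambda_j)$ is log-concave. This includes all independent Gamma priors.*

*(c) Covariance operator. $X\sim\mathcal N(0,C)$ in $H$, and, in some fixed orthonormal basis, the inverse of the leading $d\times d$ block of $C$ exists and is log-concave for every $d$.*

*(d) Density estimation. $X$ has density $e^w/\int e^w$ on $[0,1]^p$, where $w$ is a log-concave element of $C([0,1]^p)$, such as a Gaussian process with continuous paths.*

*(e) The law of $X$ has a Dirichlet process prior.*

**Proof.** In (a)–(c), the first $d$ coordinates form a family as in (i), and (ii) applies. For a Gamma prior, the density of $u=\log\lambda_j$ is proportional to $\exp(au-be^u)$, which is log-concave.

In (d), the Bernstein polynomials of $w$ are finite-rank linear images of $w$ and converge to it uniformly. Thus (i) and (iii) apply.

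In (e), use increasing finite partitions that generate the Borel sets, discarding cells of base measure zero. Let $\alpha_0,\dots,\alpha_d$ be the base masses of the cells, and $p_0,\dots,p_d$ their probabilities. The natural parameters $\eta_i=\log(p_i/p_0)$ have density proportional to
$$\exp\Big(\sum_i\alpha_i\eta_i-\Big(\sum_i\alpha_i\Big)\log\sum_ie^{\eta_i}\Big),$$
which is log-concave. Thus (i) and (ii) apply. ∎

### 5.2. The necessary and sufficient condition

**Theorem 4.** *Assume A0 and A3; the latter holds in all the cases of Proposition 2 and Corollary 1. Then $(nv_n)$ is a submartingale, and the following are equivalent:*

*(i) $\psi$ has the BvM property.*

*(ii) The frequentist conditions (B2) and (B3) hold.*

*(iii) $E|2v_{2n}/v_n-1|\to0$.*

**Proof.** Let $j<N$, and let $w$ be $\mathcal F_j$-measurable with $E(w^2v_j)<\infty$. Put
$$\varphi=E(m_N\mid\theta,\mathcal F_j),\qquad r=E(w^2v_N),\qquad\beta=\|w(\varphi-\psi)\|_2^2 .$$
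By orthogonality, $\|w(m_N-\varphi)\|_2^2=r-\beta$. Apply A3 to $T=w(m_N-m_j)$, which has conditional mean zero given $\mathcal F_j$. This gives $\|w(\varphi-m_j)\|_2^2\le(N-j)(r-\beta)/j$. By the triangle and Cauchy–Schwarz inequalities,
$$\sqrt{E(w^2v_j)}\le\sqrt\beta+\sqrt{\frac{N-j}j}\sqrt{r-\beta}\le\sqrt{\frac Nj\,r}. \tag{16}$$
Taking indicators for $w$ proves the submartingale property. In particular, $EQ_{j,N}\ge1$, and so
$$E|Q_{j,N}-1|\le2E(Q_{j,N}-1)_+. \tag{17}$$

Clearly (i) implies (ii). By Theorem 2 and (17), (ii) implies (iii).

Assume (iii). For $n\le N\le2n$, the submartingale property gives $Q_{n,N}\le E(Q_{n,2n}\mid\mathcal F_N)$. By (17) and Jensen's inequality, $E|Q_{n,N}-1|\le2E|Q_{n,2n}-1|$. Thus A2 holds.

Choose $j$ as in (13); this choice and (14) use only A0 and A2. Apply the first inequality of (16) with $N=n$ and $w^2=n/(jv_j)$. Then $E(w^2v_j)=n/j$ and $r=EQ_{j,n}\to1$, and we obtain
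$$1\le\sqrt{j\beta/n}+\sqrt{r-\beta}.$$
Since $\beta\le r$ and $j/n\to0$, this forces $\beta\to0$. But
$$\beta=\big\|E\big(Y_n\sqrt{Q_{j,n}}\mid\theta,\mathcal F_j\big)\big\|_2^2 .$$
By (14), $\|E_\theta Y_n\|_2\le\sqrt\beta+o(1)\to0$. Hence A1 holds, and Theorem 3 gives (i). ∎

In the finite-dimensional Gaussian mean model, the submartingale property also follows from the stochastic localization equations of [14].

**Remark 2.** Condition (iii) is easily checked in the regular case. Under A0 and A3, suppose that $\sup_nnEv_n<\infty$, so that $nv_n$ converges almost surely, and suppose that the limit is almost surely positive. Then $Q_{n,2n}\to1$ almost surely. The nonnegative variables $\Delta_n=E(2nv_{2n}\mid\mathcal F_n)-nv_n$ have means tending to zero. Thus $E(Q_{n,2n}\mid\mathcal F_n)=1+\Delta_n/(nv_n)$ tends to one in probability, and it is at most $2$. Hence $EQ_{n,2n}\to1$, and Scheffé's lemma gives (iii).

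## 6. Examples

### 6.1. A threshold for the $l^2$ valued Poisson process

Let the $X_i$ be the unit-time increments of the process in Section 3 of [5]. Let the intensities $\lambda_j$ be independent Gamma variables with rate one and shapes $\alpha_j>0$, where $\sum_j\alpha_j<\infty$. For $0<a\le1$, put $\psi=\sum_j\lambda_j^a$. Since $E\lambda_j^s=O(\alpha_j)$ for every $s>0$, we have $\psi\in L^2(\Pi)$.

**Proposition 3.** *In this model, $\psi$ has the BvM property if and only if $a\ge1/2$. For $a=1/2$, $nv_n\to\infty$ almost surely.*

**Proof.** Let $N_{n,j}$ be the $j$th count at time $n$. By conjugacy,
$$v_n=\frac{H_n}{(n+1)^{2a}},\qquad H_n=\sum_jh(\alpha_j+N_{n,j}),\qquad h(x)=\frac{\Gamma(x+2a)}{\Gamma(x)}-\frac{\Gamma(x+a)^2}{\Gamma(x)^2}.$$
The function $h$ is positive and continuous. It satisfies $h(x)\sim\Gamma(2a)x$ at zero, and $h(x)=a^2x^{2a-1}(1+O(1/x))$ at infinity. Below, $K$ denotes a constant.

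Let $a<1/2$, and take $n=\lfloor e^{1/\alpha_j}\rfloor-1$ with $j\to\infty$. Then $P(N_{n,j}=0)=(n+1)^{-\alpha_j}\ge e^{-1}$. On this event, $v_n\ge n^{-2a}/(K\log n)$. Theorem 2 excludes the BvM property.

Let $a>1/2$. Then $h(\alpha_j+N_{n,j})\le K(\alpha_j+N_{n,j}^{2a-1})$, and Jensen's inequality gives $EN_{n,j}^{2a-1}\le Kn^{2a-1}\alpha_j$. Thus $nEv_n$ is bounded. Also $\liminf nv_n\ge a^2\lambda_1^{2a-1}>0$, so Remark 2 applies.

Let $a=1/2$. Every term of $H_n$ tends to $1/4$, so $H_n\to\infty$ almost surely. Let $D_n$ be the number of nonzero counts. The density of $\log\lambda_j$ is at most $\alpha_j$. A Poisson variable $N$ with mean $\mu$ satisfies $E[N^{-1};N\ge1]\le\min(\mu,2/\mu)$. Therefore
$$E|H_n-D_n/4|\le K\sum_j\alpha_j\Big(1+\int_0^\infty\min(\mu,2/\mu)\frac{d\mu}\mu\Big)<\infty .$$
Moreover,
$$E|D_{2n}-D_n|=\sum_j\big[(n+1)^{-\alpha_j}-(2n+1)^{-\alpha_j}\big]\le\log2\sum_j\alpha_j .$$
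Hence $E|H_{2n}-H_n|$ is bounded. It follows that $E(|2v_{2n}/v_n-1|\mid\mathcal F_n)\to0$ in probability. This conditional mean is at most $3$, so (1) holds, and Theorem 4 applies. ∎

At $a=1/2$, the information bound $\sum_j\lambda_j(\partial\psi/\partial\lambda_j)^2=\sum_j1/4$ is infinite at every parameter with positive coordinates. The credible intervals are nevertheless asymptotically exact confidence intervals, in $\Pi$-probability.

### 6.2. A covariance operator with unknown eigenvectors

Section 5 of [5] assumes known eigenvectors. Let instead $X\sim\mathcal N(0,C)$, where $C$ has the inverse Wishart law of [11], with $\delta>4$ and an injective positive trace class scale $\Psi$. That is, the inverse of the leading $d\times d$ block of $C$ is Wishart with $\delta+d-1$ degrees of freedom and scale $\Psi_d^{-1}$, where $\Psi_d$ is the corresponding block of $\Psi$. Each diagonal entry of $C$ is distributed as $\Psi_{jj}/\chi^2_\delta$, so $E(\operatorname{tr}C)^2<\infty$.

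With $T_n=n^{-1}\sum_iX_i\otimes X_i$, the Bayes estimator is $(\Psi+nT_n)/(n+\delta-2)$. Its mean-square Hilbert–Schmidt distance from $T_n$ is $O(n^{-2})$. By (5), Theorem 1(ii) holds in the Hilbert–Schmidt norm. The Wishart densities involved are log-concave, so Theorem 4 applies to every functional of $C$ satisfying A0.

### 6.3. The role of the assumptions

Assumption A1 cannot be omitted from the sufficiency part of Theorem 3, nor A3 from Theorem 4. Let $\theta_1,\theta_2,\dots$ be independent standard normal variables. Let $X=(J,\theta_J)$, where $J$ is independent of $\theta$ and $P(J=u)=p_u=c/u^2$. Take $\psi=\sum_uu^{-3/2}\theta_u$.

Here $v_n$ is the sum of $u^{-3}$ over the unobserved indices, whose indicators are negatively correlated. Thus
$$Ev_n=\sum_uu^{-3}(1-p_u)^n\sim\frac1{2cn},\qquad\operatorname{Var}v_n\le\sum_uu^{-6}(1-p_u)^n=O(n^{-5/2}).$$
Since $v_n$ is nonincreasing, A2 and (1) follow by bounded convergence. However,
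$$\|E_\theta m_n-\psi\|_2^2=\sum_uu^{-3}(1-p_u)^{2n}\sim\frac1{4cn}.$$
As $Y_n=\sqrt{2cn}\,(m_n-\psi)+o_2(1)$, we get $\|E_\theta Y_n\|_2^2\to1/2$. The BvM property fails, although the posterior is exactly Gaussian and the rate is $\sqrt n$.

## 7. Final comments

Criterion (1) involves only the posterior variance and the prior predictive law. Under A3, it decides whether the posterior and sampling laws are asymptotically the same normal law, without reference to an influence function or a contraction rate.

The results concern prior-typical parameters, and this restriction cannot simply be removed. For a normal mean with a uniform prior on $[0,1]$, condition (1) holds, but the limiting posterior at $\theta=0$ is a truncated normal law. Definition 1 also standardizes by the posterior mean and variance. It therefore does not address situations where the posterior is approximately normal while its variance is dominated by a remote region of small mass.

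Theorems 1–3 apply to mixture models and to regression with random design. We have not determined for which priors A3, and hence Theorem 4, holds in those models.
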